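# Elementary Proofs of the Mean-Field Equations and of Asynchronous Convergence at Fixed Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an elementary proof of the mean-field theorem of Hofmann, Puzicha, and Buhmann and of its two corollaries. The setting is theirs: finitely many sites and labels, an arbitrary real cost function, and a fixed positive temperature. The mean-field equations follow from one exchange of probability between two labels, without Lagrange multipliers, a separate boundary argument, or an inequality for relative entropy. We then prove that the asynchronous iterates converge to a single one-site optimal point whenever every site is visited infinitely often. The original argument gives only convergence of the free energy values. The later general arguments known to us need the Łojasiewicz inequality and bounded waiting times between visits. We replace both by a countability argument based on the Newton–Puiseux theorem.

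**Index Terms**—Mean-field approximation, deterministic annealing, coordinate descent, asynchronous convergence.

## 1 Introduction

The *mean-field approximation* is a standard tool for clustering, image segmentation, and probabilistic inference. It replaces a Gibbs distribution by a product distribution of least free energy. Hofmann, Puzicha, and Buhmann [1] formulated it for arbitrary partitioning costs. Their Theorem 1 gives the equations satisfied by a minimizer. Their Corollary 1 asserts that solving these equations one site at a time converges, and their Corollary 2 relates the procedure to the Gibbs sampler.

The equations are usually derived by varying the whole distribution at a site, either with Lagrange multipliers [1], [2] or by forming a relative entropy [3]. Convergence of nonconvex schemes of this kind is usually obtained by bounding the length of the trajectory with the Łojasiewicz inequality [4], [5], [6]. We vary only two probabilities, and we never estimate the length of a trajectory. The argument has three steps:

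1) An *exchange* between two labels determines the optimal distribution at a site. This alone proves the theorem.
2) A *constant term* computation shows that the mean-field equations have at most countably many solutions, even if some sites are held fixed.
3) A *first exit* argument shows that a nonconvergent trajectory would produce uncountably many such solutions.

Section 2 fixes the notation. Section 3 states the theorem and its corollaries, numbered as in [1]. Section 4 states the countability result, which only Corollary 1 needs. Section 5 compares the proofs with earlier ones. The saving is modest for the equations, whose textbook proof is already short, and larger for convergence. The proofs are in the Appendix and use no result of [1].

## 2 Factorial Distributions and Free Energy

There are $N$ sites and $K$ labels. Let $\mathcal M$ be the set of Boolean $N\times K$ matrices with exactly one 1 in each row. Fix a cost function $\mathcal H:\mathcal M\to\mathbb R$ and a temperature $T>0$.

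Let $\Delta$ be the compact set of nonnegative $N\times K$ matrices whose rows sum to one. Each $q\in\Delta$ defines a *factorial distribution* and a *generalized free energy*,

$$Q(\mathbf M)=\prod_{i}\sum_{\nu}M_{i\nu}q_{i\nu},\qquad \mathcal F(q)=\langle\mathcal H\rangle_Q+T\sum_{\mathbf M}Q(\mathbf M)\log Q(\mathbf M).$$

Brackets denote expectation. With $0\log0=0$, the function $\mathcal F$ is continuous on $\Delta$.

The *mean fields* are the polynomials

$$h_{i\nu}(q)=\sum_{\mathbf M:\,M_{i\nu}=1}\mathcal H(\mathbf M)\prod_{j\ne i}\sum_\mu M_{j\mu}q_{j\mu}.\tag{1}$$

Note that $h_{i\nu}$ does not involve row $i$ of $q$. The *update* at site $i$ is the continuous map $U_i:\Delta\to\Delta$ that leaves the other rows unchanged and sets

$$(U_iq)_{i\nu}=\frac{e^{-h_{i\nu}(q)/T}}{\sum_\mu e^{-h_{i\mu}(q)/T}}.\tag{2}$$

A point of $\Delta$ is *one-site optimal* if no change of a single row lowers $\mathcal F$. A *site visitation schedule* is a sequence $v(0),v(1),\dots$ of sites in which every site occurs infinitely often. The gaps between visits may be unbounded.

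## 3 Mean-Field Equations and Asynchronous Updates

**THEOREM 1.** *Let $\mathcal H:\mathcal M\to\mathbb R$ be arbitrary and $T>0$. For every $q\in\Delta$ and every site $i$, the point $U_iq$ is the unique minimizer of $\mathcal F$ among the points of $\Delta$ that agree with $q$ outside row $i$. Hence $q^*$ is one-site optimal if and only if*

$$q^*_{i\nu}=\frac{e^{-h_{i\nu}(q^*)/T}}{\sum_\mu e^{-h_{i\mu}(q^*)/T}}\qquad\text{for all }i,\nu.\tag{3}$$

*In particular, every minimizer of $\mathcal F$ over $\Delta$ satisfies* (3). *Every solution of* (3) *has positive entries and satisfies*

$$h_{i\nu}(q^*)=\frac{\partial\langle\mathcal H\rangle_Q}{\partial q_{i\nu}}\bigg|_{q=q^*}=\frac{1}{q^*_{i\nu}}\langle M_{i\nu}\mathcal H\rangle_{Q^*}.\tag{4}$$

**COROLLARY 1.** *At fixed $T>0$, for every site visitation schedule and every $q^0\in\Delta$, the sequence $q^{t+1}=U_{v(t)}q^t$ converges to a solution of* (3). *Every change of a single row of the limit strictly increases $\mathcal F$.*

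**COROLLARY 2.** *Let $g_{i\nu}(\mathbf M)$ be the local cost used by the Gibbs sampler, that is, the value of $\mathcal H$ after site $i$ of $\mathbf M$ is given label $\nu$. Then $h_{i\nu}(q)=\langle g_{i\nu}\rangle_Q$ for every $q\in\Delta$.*

In [1], the minimizer is said to be "characterized" by (3), and the limit is called a "one-site optimal local minimum." Neither phrase can be strengthened to a guarantee of minimality under joint changes of several rows.

To see this, take $N=K=2$, with $\mathcal H=-1$ if the two labels agree and $\mathcal H=1$ otherwise. The uniform point solves (3), so the iteration started there stays there. If both rows equal $\big(\frac{1+m}2,\frac{1-m}2\big)$, then

$$\mathcal F=-2T\log2+(T-1)m^2+O(m^4).$$

For $T<1$, the uniform point is therefore not a local minimum in $\Delta$.

## 4 Countability of Stationary Points

A descent method with vanishing steps can still drift along a continuum of stationary points. The following statement excludes this for the mean-field equations.

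**PROPOSITION 1.** *Let $R_1,\dots,R_n$ be real rational functions whose denominators do not vanish on $(0,\infty)^n$. Then the system*

$$\log x_i=R_i(x),\qquad 1\le i\le n,\tag{5}$$

*has at most countably many solutions in $(0,\infty)^n$.*

The closest earlier results concern Gaussian mixtures. Wang [7], Okuno [8], and Améndola and Rodriguez [9] obtain finiteness results for critical points by applying Ax's transcendence theorem [10] along analytic arcs. Their method would also yield Proposition 1, so we do not regard the statement as a new transcendence result.

Countability is all we need, and it can be proved without Ax's theorem or the selection of arcs. Besides basic field theory and the inverse function theorem, we use one classical fact.

**Newton–Puiseux theorem** [11, Ch. IV, §3]. *If $E$ is an algebraically closed field of characteristic zero, then so is the field $\bigcup_{m\ge1}E((z^{1/m}))$ of formal Puiseux series over $E$.*

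Two devices in the proof are borrowed. Counting points as isolated zeros of countably many systems is familiar from the theory of exponential fields [12]. Evaluating the constant term of a Jacobian monomial by monomial is familiar from proofs of Jacobi's residue formula [13].

## 5 Comparison With Earlier Proofs

### 5.1 The Mean-Field Equations

The proof in [1] introduces $N$ multipliers and differentiates $q\log q$ at the minimizer. To be complete, it also needs an argument that no entry of the minimizer vanishes. The simplest earlier proof known to us [3, §10.1.1] avoids this difficulty. It introduces the candidate (2), rewrites the free energy as a relative entropy to that candidate, and applies Gibbs' inequality together with its equality case.

Our proof uses the existence of a minimum and the sign of one derivative in one variable. That single computation produces (2), covers zero entries, and proves uniqueness. It thus needs less than either earlier proof, although it is no shorter than the proof in [3] if Gibbs' inequality is taken for granted.

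The exchange device is classical, and we claim no priority for it. It underlies Gibbs' lemma in resource allocation [14]. See also [15] for a derivation of the Boltzmann distribution without multipliers.

### 5.2 Convergence

The proof of Corollary 1 in [1] observes that $\mathcal F$ decreases and is bounded below. This is shorter than our proof, but it shows only that the numbers $\mathcal F(q^t)$ converge.

Baqué et al. [4] pointed out that convergence of mean-field iterates requires more. They proved it for cyclic updates modified by a proximal term. The block descent theory of Xu and Yin covers exact cyclic updates [5] and proximal updates with bounded waiting times [6]. These proofs combine a quantitative descent estimate, a gradient estimate over a sweep, and the Kurdyka–Łojasiewicz inequality. For $\mathcal F$, that inequality is a substantial theorem of real analytic geometry.

Our proof uses none of these three ingredients. It treats the unmodified updates under every schedule allowed in [1], a case for which we know no earlier complete proof. Unlike the Łojasiewicz method, it gives no rate of convergence.

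The first exit argument adapts Ostrowski's observation that a bounded sequence with vanishing steps either converges or has a continuum of accumulation points [16]. A related choice of accumulation point and exit times appears in [17], and finiteness of stationary points is used to prove convergence of EM in [18]. With unbounded waiting times, an accumulation point is not known in advance to be stationary at every site. We therefore work at one that is stationary at as few sites as possible.

## 6 Conclusion

For finitely many sites and labels, real costs, and a fixed positive temperature, the mean-field results of [1] rest on two facts. First, the expected cost is linear in each row, so an exchange between two labels determines the optimal row. Second, the expected cost is a polynomial in all rows together, so every subsystem has at most countably many stationary points. The first fact gives the mean-field equations. Together they give convergence under every site visitation schedule.

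## APPENDIX

**PROOF OF THEOREM 1.** By (1), $\langle M_{i\nu}\mathcal H\rangle_Q=q_{i\nu}h_{i\nu}$. Summing over $\nu$ gives the polynomial identity $\langle\mathcal H\rangle_Q=\sum_\nu q_{i\nu}h_{i\nu}$. The $h_{i\nu}$ do not involve row $i$, so (4) holds at every point with positive entries. Since $Q$ is a product, we also have

$$\mathcal F(q)=\sum_\nu q_{i\nu}h_{i\nu}+T\sum_{j,\nu}q_{j\nu}\log q_{j\nu}.$$

Fix all rows except row $i$, and let $p$ be a minimizing row, which exists by compactness. Suppose that $p_\nu e^{h_{i\nu}/T}<p_\mu e^{h_{i\mu}/T}$ for two labels $\nu,\mu$. Then $p_\mu>0$, so we may move mass $s$ from $\mu$ to $\nu$. For all small $s>0$, even if $p_\nu=0$,

$$\frac{d\mathcal F}{ds}=T\log\frac{(p_\nu+s)\,e^{h_{i\nu}/T}}{(p_\mu-s)\,e^{h_{i\mu}/T}}<0.$$

As $\mathcal F$ is continuous at $s=0$, this contradicts minimality. Thus $p_\nu e^{h_{i\nu}/T}$ does not depend on $\nu$, and $\sum_\nu p_\nu=1$ forces $p$ to be the positive row (2). Applying this at every site gives the assertions about (3). □

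**PROOF OF PROPOSITION 1.** We begin with a fact about formal series. For $d\ge0$, start from $\mathbb C$ and form Puiseux series successively in $z_1,\dots,z_d$. By the Newton–Puiseux theorem, the resulting field $L_d$ is algebraically closed.

Its elements are series $\sum_\alpha c(\alpha)z^\alpha$ with exponents $\alpha\in\mathbb Q^d$. By induction on $d$, each coefficient of a product is a finite sum of products of coefficients. The operators $\theta_j=z_j\,\partial/\partial z_j$, which act termwise by $z^\alpha\mapsto\alpha_jz^\alpha$, are derivations of $L_d$ that vanish on $\mathbb C$.

**LEMMA 1.** *For any $u_1,\dots,u_d\in L_d$, the series $\det(\delta_{ij}-\theta_ju_i)_{i,j\le d}$ has constant term 1.*

*Proof.* The determinant equals

$$1+\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{|S|}\det(\theta_ju_i)_{i,j\in S}.$$

Expand a minor by choosing a monomial $c_iz^{\alpha^i}$ from each $u_i$, $i\in S$. This choice contributes

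$$\Big(\prod_{i\in S}c_i\Big)\,\det(\alpha^i_j)_{i,j\in S}\;z^{\sum_{i\in S}\alpha^i}.$$

If the exponent is zero, the rows of $(\alpha^i_j)_{i,j\in S}$ sum to zero, and the contribution vanishes. So every minor has constant term 0. □

Now let $k\subset\mathbb R$ be the countable field generated by the coefficients of the numerators and denominators of the $R_i$. Let $x$ solve (5). Renumber the variables and equations together so that $x_1,\dots,x_d$ is a transcendence basis of $k(x)$ over $k$, where $0\le d\le n$. Define a map $f=(f_1,\dots,f_n)$ on $(0,\infty)^n$ as follows.

- For $i\le d$, put $f_i(X)=\log X_i-R_i(X)$.
- For $i>d$, obtain $f_i\in k[X_1,\dots,X_d,X_i]$ by clearing denominators in the minimal polynomial of $x_i$ over $k(x_1,\dots,x_d)$. In characteristic zero this polynomial has simple roots, so $\partial_if_i(x)\ne0$.

Then $f(x)=0$. It suffices to show that the Jacobian matrix $J=(\partial_lf_i)_{i,l}$ is invertible at $x$. For then $x$ is an isolated zero of $f$, by the inverse function theorem. Only countably many maps $f$ can arise, since $k$ is countable, and each has at most countably many isolated zeros.

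Because $L_d$ is algebraically closed, the assignment $x_j\mapsto z_j$ for $j\le d$ extends to a field embedding $k(x)\to L_d$ that fixes $k$. Let $\xi\in L_d^n$ be the image of $x$. The entries of $J$ are rational functions over $k$ with denominators nonzero at $x$. The embedding therefore sends $\det J(x)$ to $\det J(\xi)$. It also gives $f_i(\xi)=0$ and $\partial_if_i(\xi)\ne0$ for $i>d$.

Let $B$ be the matrix whose columns are $\theta_1\xi,\dots,\theta_d\xi$, followed by the unit vectors $e_{d+1},\dots,e_n$. The chain rule for derivations gives

$$J(\xi)\,B=\begin{pmatrix}\big(\delta_{ij}-\theta_j(R_i(\xi))\big)_{i,j\le d}&*\\[3pt]0&\operatorname{diag}\big(\partial_if_i(\xi)\big)_{i>d}\end{pmatrix}.$$

Here the upper left block uses $\theta_jz_i/z_i=\delta_{ij}$, and the lower left block has entries $\theta_j(f_i(\xi))=0$. The upper left block is invertible by Lemma 1, and the lower right block has nonzero diagonal entries. (An empty block has determinant 1.) Hence $\det J(\xi)\ne0$, and so $\det J(x)\ne0$. □

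**PROOF OF COROLLARY 1.** *The steps tend to zero.* By Theorem 1, $\mathcal F(q^t)$ is nonincreasing. It is bounded, so it converges. Suppose $\|q^{t+1}-q^t\|\not\to0$. By compactness, there is then a subsequence along which $v(t)=i$ is constant and $q^t\to q$ with $U_iq\ne q$. By continuity $\mathcal F(U_iq)=\mathcal F(q)$, which contradicts the uniqueness in Theorem 1.

*The sequence converges.* Write $A(q)=\{i:U_iq=q\}$. Choose an accumulation point $a$ of $(q^t)$ for which $A=A(a)$ has the fewest elements, and suppose $q^t\not\to a$. For sufficiently small $\rho>0$, we have $\|q^t-a\|>\rho$ infinitely often and, by continuity,

$$\|U_iq-q\|\ge\rho\qquad\text{whenever } i\notin A,\ q\in\Delta,\ \|q-a\|\le\rho.\tag{6}$$

Since the steps tend to zero, for large $t$ only sites in $A$ are updated while $\|q^t-a\|\le\rho$.

Fix $r\in(0,\rho)$. Choose times $t_n\to\infty$ with $q^{t_n}\to a$ and $\|q^{t_n}-a\|<r$. Let $\tau_n$ be the first time after $t_n$ at which the distance from $a$ is at least $r$, and let $b^r$ be an accumulation point of $(q^{\tau_n})$. This point has three properties:

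1) $\|b^r-a\|=r$, because the steps tend to zero.
2) $b^r$ agrees with $a$ in the rows outside $A$, because for large $n$ these rows do not change between $t_n$ and $\tau_n$.
3) $A(b^r)=A$. Indeed, (6) gives $A(b^r)\subseteq A$, and the choice of $a$ excludes a proper inclusion.

Properties 1 and 2 show that $A$ is nonempty. For a positive array $x=(x_{i\nu})_{i\in A,\,\nu\le K}$, let $q(x)\in\Delta$ have the entries $x_{i\nu}/\sum_\mu x_{i\mu}$ in the rows $i\in A$, and let it agree with $a$ in the other rows. Put $x^r_{i\nu}=e^{-h_{i\nu}(b^r)/T}$. Properties 2 and 3 give $q(x^r)=b^r$, so $x^r$ solves

$$\log x_{i\nu}=-h_{i\nu}(q(x))/T,\qquad i\in A,\ 1\le\nu\le K.$$

This system has the form (5) and does not depend on $r$. By property 1, its solutions $x^r$, $0<r<\rho$, are distinct. This contradicts Proposition 1, so $q^t\to a$.

*The limit is one-site optimal.* For each site $i$, the equation $q^{t+1}=U_iq^t$ holds for infinitely many $t$. Passing to the limit gives $U_ia=a$. Thus $a$ solves (3), and by Theorem 1 it is the unique minimizer of $\mathcal F$ in each single row. □

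**PROOF OF COROLLARY 2.** The value $g_{i\nu}(\mathbf M)$ does not depend on row $i$ of $\mathbf M$. In $\langle g_{i\nu}\rangle_Q$, summation over that row therefore contributes the factor $\sum_\mu q_{i\mu}=1$. The remaining sum is (1). □
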